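# One inequality for counting memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse random code followed by one layer of plastic synapses can estimate how often a stimulus has occurred. Dasgupta, Hattori and Navlakha gave accuracy guarantees for two such circuits, the neural count sketch and the "1-2-3-many" sketch. Here we derive guarantees for both by making four substitutions in one generating-function inequality. We assume independent random projections, no synaptic decay, a query fixed in advance, and small overlap between the query and each other stimulus. The argument covers both exact winner-take-all competition and fixed firing thresholds. We also show that the two Gaussian theorems printed in the original article are false as stated. We prove them after replacing the factor 2 in the code length by an absolute constant, and strengthening the separation hypothesis for fewer than three observations or items and for error tolerances below one count.

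---

A synapse does not record which stimulus changed it. A circuit that stores counts in shared synapses must therefore contend with interference, since the answer to one query includes traces of other experiences [1]. In computer science, count sketches face the same problem, and control it by spreading each item over several random counters [2,3].

Dasgupta, Hattori and Navlakha [4] proposed two neural versions of this idea. Their Hebbian sketch estimates counts to within an additive error (their Theorem 2). Their anti-Hebbian sketch encodes counts in an exponentially decreasing response, and needs a number of active neurons that depends only on the desired confidence (their Theorem 5). The article states Gaussian special cases as Theorems 2′ and 5′, and leaves the general statements and proofs to its supplement.

Here we show that both results have the same short proof. Once we know which neurons the query activates, and the input weights of all the others, the active neurons are independent. This gives one inequality, from which every required tail bound follows. The proof needs no concentration theorem and no variance calculation for the response.

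Our reference point is the main text of ref. 4. We did not have access to its supplement, so we formulate the general overlap assumption ourselves and derive the corrected Gaussian statements from it in full.

## Results

We first describe the circuits and a measure of overlap. We then state the inequality and its two consequences, which are proved in Supplementary Note 1. Finally, we specialize to Gaussian projections.

### Both sketches read out the same interference

**Stimulus encoding.** There are $m$ neurons, with input weights $\theta_1,\dots,\theta_m$ drawn independently from a distribution $\nu$ on $\mathbb R^d$. Fix an integer $k\ge1$ with $m\ge 2k$, and put $p=k/m$. We write $z_j(v)=1$ if neuron $j$ fires for stimulus $v$, and $z_j(v)=0$ otherwise. We allow either of two rules:

- *Winner-take-all*, the rule described in ref. 4: the $k$ neurons with the largest scores $\theta_j\cdot v$ fire.
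- *Thresholding*: neuron $j$ fires if $\theta_j\cdot v>\tau(v)$, where $\tau(v)$ makes this event have probability $p$.

We assume that scores have no atoms. If they do, as for sparse binary projections, attach an independent uniform label to each neuron and compare (score, label) pairs lexicographically. The general argument is unchanged.

**Frequency decoding.** The query $x$ has been seen $f\ge0$ times. There are at most $N$ other items $y$, seen $f_y$ times each, and $n=f+\sum_y f_y$. Here $n,N\ge1$, and the items and counts do not depend on the $\theta_j$.

Let $S$ be the set of neurons that fire for $x$, and let $K=|S|$. Hebbian weights start at 0 and increase by 1 at each firing. Anti-Hebbian weights start at 1 and are multiplied by $1/e$ at each firing. Without decay, the two responses are

$$
\hat f=\frac1k\sum_{j\in S}(f+I_j),\qquad
\hat g=\frac1k\sum_{j\in S}e^{-f-I_j},\qquad\text{where } I_j=\sum_y f_y\,z_j(y).
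\tag{1}
$$

**Overlap.** We associate a half-space $H$ with the query and a half-space $H_y$ with each other item.

- Under thresholding, these are the fixed regions in which a neuron fires for $x$ and for $y$.
- Under winner-take-all, $H$ consists of the $\theta$ whose score for $x$ exceeds that of every neuron outside $S$. The set $H_y$ consists of the $\theta$ whose score for $y$ exceeds the $k$-th largest such score outside $S$.

Write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$.

**Assumption 1.** *For every other item $y$, we have $\|\nu(H_y\mid H)\|_k\le\xi$.*

Under thresholding, this says that a neuron that fires for $x$ also fires for $y$ with probability at most $\xi$. Under winner-take-all the half-spaces are random, and the norm averages over their positions.

### One inequality gives both accuracy guarantees

Give each other item a cost $c_y\ge0$, and measure the total interference by

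$$
U=\sum_{j\in S}u_j,\qquad u_j=\min\Big\{1,\ \sum_y c_y z_j(y)\Big\}.
$$

**Lemma 1.** *Suppose Assumption 1 holds and $q\ge\xi\sum_y c_y$. Under either rule, for all $a>0$ and $b\ge1$,*

$$
\mathbb E\big[a^K b^U\big]\le \exp\Big(k\big[a\big(1+(b-1)q\big)-1\big]\Big).
\tag{2}
$$

The choice $c_y=f_y/n$ handles the neural count sketch.

**Theorem A.** *Let $\Delta>0$ and $B=\max\{n/\Delta,\ (1+f/\Delta)^2\}$. Suppose Assumption 1 holds with $\xi\le0.51\,\Delta/n$. Then, under either rule,*

$$
\Pr\big(|\hat f-f|>\Delta\big)\le 2e^{-k/(36B)}.
\tag{3}
$$

*Under winner-take-all, the factor 2 can be omitted. Under either rule, for every $0<\delta<1$, the failure probability is at most $\delta$ if $k\ge900B\ln(1/\delta)$.*

The two accuracy regimes of ref. 4 are the cases $\Delta=1$ and $\Delta=\epsilon n$. The choice $c_y=1$ handles the 1-2-3-many sketch.

**Theorem B.** *Let $0<\delta<1$. Suppose Assumption 1 holds with $\xi\le0.51/N$, and $k\ge12\ln(2/\delta)$. Then, under either rule, with probability at least $1-\delta$ we have $\hat g=e^{-r}$ with $f-\frac12<r<f+\frac32$. In particular, $r$ rounds to $f$ or $f+1$.*

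For thresholded codes that overlap at the chance level $\xi=k/m$, these overlap conditions follow from the code lengths given in ref. 4, namely $m\ge2kn$, $m\ge2k/\epsilon$ and $m\ge2kN$.

### Gaussian projections have small overlap

Now let $\nu$ be standard Gaussian and let the items be unit vectors. Suppose that $x\cdot y\le\zeta$ for every other item $y$, where $0\le\zeta<1$. Put

$$
\alpha=\frac{1-\zeta}{1+\zeta},\qquad \kappa=\frac{(1+\zeta)^2}{\sqrt{1-\zeta^2}}.
$$

**Lemma 2.** *In this setting, Assumption 1 holds with $\xi=\kappa p^\alpha$ under thresholding, and with $\xi=3\kappa p^\alpha$ under winner-take-all.*

This gives the corrected Theorems 2′ and 5′ (Supplementary Note 2).

**Corollary C.** *There are absolute constants $c,C$ with the following property. In the Gaussian setting, let $0<\delta<1$, let $L$ be as specified below, and suppose that*

$$
\zeta\le\frac1{\ln\max(L,3)},\qquad m\ge CkL.
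\tag{4}
$$

*Under either rule, each of the following conclusions holds with probability at least $1-\delta$.*

1. *($L=n$.) If $f\le F$ for a positive integer $F$, and $k\ge c\max(n,F^2)\ln(1/\delta)$, then $|\hat f-f|\le1$.*
2. *($L=1/\epsilon$, with $0<\epsilon\le1$.) If $k\ge(c/\epsilon^2)\ln(1/\delta)$, then $|\hat f-f|\le\epsilon n$.*
3. *($L=N$.) If $k\ge12\ln(2/\delta)$, then $-\ln\hat g$ rounds to $f$ or $f+1$.*

*Under thresholding, (4) can be replaced by $\zeta\le1/(300\ln(2L))$ and $m\ge2kL$.*

### The printed Gaussian statements need correction

Theorems 2′ and 5′ of ref. 4 have $C=2$. They assume $\zeta\le1/\log n$ in parts 1 and 2, and $\zeta\le1/\log N$ in part 3. These hypotheses imply our condition on $\zeta$ when $n,N\ge3$ and $\epsilon\ge1/n$. For $n\le2$ or $N\le2$, the corresponding printed hypothesis allows items to be arbitrarily close together. The remaining differences are forced by counterexamples (Supplementary Note 3).

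**Proposition D.** *Under either rule, and with logarithms to base $e$ or 2:*

- *all three conclusions can fail under the printed hypotheses;*
- *if only $\zeta\le1/\log n$ is assumed, no constant $C$ makes part 2 true for all $\epsilon$.*

## Discussion

### Summary

The two sketches differ only in how they charge for a collision. The Hebbian sketch pays in proportion to the frequency of the interfering item. The anti-Hebbian sketch loses at most the contribution of one synapse, however often that item recurs. This is why the first bound involves $n$ and the second involves $N$, and why one inequality serves for both.

The orders of growth claimed in ref. 4 for well-separated items survive the correction, subject to (4). We do not address that article's remarks on synaptic precision or kernel density estimation. We have also not proved the alternative repair, which keeps $m\ge2kL$ and shrinks $\zeta$, under winner-take-all.

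### Comparison to prior analyses

The circuits and the form of the guarantees are due to ref. 4. Without its supplement we cannot compare proofs line by line, and Proposition D concerns only the statements in its main text. The economy of the present proof is that one short lemma treats both sketches, both accuracy regimes and both firing rules, with no union bound over items.

The ingredients are classical. Writing a count as truth plus nonnegative interference comes from the count-min sketch [3], and counting untouched cells comes from Bloom filters [5]. Exponential moments and the chord bound are the method of Chernoff and Hoeffding [6,7]. Conditioning on the first loser to make the winners independent is a standard device in nearest-neighbor theory [8,9]. We recall the thresholding rule from the analysis of the fly's novelty detector [10]. Inequality (6) below is a weak form of Gaussian hypercontractivity [11], which we prove directly.

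Other analyses of exact winner-take-all codes control all response regions simultaneously, and their bounds involve $d\log m$ [12,13]. For a fixed query, the norm in Assumption 1 avoids this cost. It lets $k$ in part 3 of Corollary C be independent of $d$, $m$ and $N$.

## Supplementary Note 1: The inequality and its consequences

**Proof of Lemma 1.** Condition on $S$ and on all $\theta_j$ with $j\notin S$. This fixes $H$ and every $H_y$, and two facts hold.

(i) *The $\theta_j$ with $j\in S$ are independent, with law $\nu(\cdot\mid H)$.* Indeed, once the other weights are given, the event that $S$ is the active set constrains these weights only by requiring each to lie in $H$.

(ii) *If $j\in S$ fires for $y$, then $\theta_j\in H_y$.* Under thresholding this is the definition. Under winner-take-all it holds because at most $k-1$ neurons outscore $j$.

By convexity, $b^u\le1+(b-1)u$ for $0\le u\le1$. Hence (i) and (ii) bound the conditional expectation of $a^Kb^U$ by $Z^K$, where

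$$
Z=a\Big(1+(b-1)\sum_y c_y\,\nu(H_y\mid H)\Big).
$$

By the triangle inequality, $\|Z\|_k\le R:=a(1+(b-1)q)$.

Under winner-take-all, $K=k$, so $\mathbb E Z^K\le R^k$. Under thresholding, $Z$ is constant and $K$ is binomial, so $\mathbb E Z^K\le(1+p(R-1))^m$. Both bounds are at most $e^{k(R-1)}$. ∎

**Proof of the tail bound in Theorem A.** Take $c_y=f_y/n$ and $q=0.51\Delta/n$. Since $I_j\le n$, equation (1) gives $k\hat f=fK+nU$. Set $\lambda=1/(6B\Delta)$, so that

$$
\lambda n\le\tfrac16,\qquad \lambda(f+\Delta)\le\tfrac16,\qquad \lambda(f+\Delta)^2\le\tfrac16\Delta.
$$

We use $e^t\le1+t+t^2$ for $|t|\le1$.

Substitute $(a,b)=(e^{\lambda f},e^{\lambda n})$ in (2). Since $(b-1)q\le\frac76\lambda nq\le\frac23\lambda\Delta$, the bracket in (2) is at most

$$
e^{\lambda(f+2\Delta/3)}-1\le\lambda\big(f+\tfrac56\Delta\big).
$$

Markov's inequality gives $\Pr(\hat f>f+\Delta)\le e^{-k\lambda\Delta/6}=e^{-k/(36B)}$.

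Next substitute $(a,b)=(e^{-\lambda f},1)$. Since $k\hat f\ge fK$,

$$
\Pr(\hat f<f-\Delta)\le e^{k(\lambda^2f^2-\lambda\Delta)}\le e^{-k/(36B)}.
$$

Under winner-take-all, $K=k$ and this second event is empty. ∎

The last sentence of Theorem A follows at once under winner-take-all. Under thresholding it follows for $\delta\le0.9$, where $\ln(2/\delta)\le8\ln(1/\delta)$. The edge case $\delta>0.9$ is treated in Supplementary Note 3.

**Proof of Theorem B.** Take $c_y=1$ and $q=0.51$. Then $K-U$ counts the neurons of $S$ that fire for no other item. By (1),

$$
\frac{K-U}{k}\le e^f\hat g\le\frac Kk.
\tag{5}
$$

Substituting $(a,b)=(1/e,e)$ and $(a,b)=(\sqrt e,1)$ in (2), Markov's inequality gives

$$
\Pr\big(K-U\le e^{-3/2}k\big)\le \exp\big(k[e^{-3/2}-0.49(1-1/e)]\big)\le e^{-0.086k},
$$

$$
\Pr\big(K\ge e^{1/2}k\big)\le\exp\big(k[\tfrac12\sqrt e-1]\big)\le e^{-0.17k}.
$$

Each bound is at most $e^{-k/12}\le\delta/2$. Outside these two events, (5) gives $e^{-3/2}<e^f\hat g<e^{1/2}$. ∎

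## Supplementary Note 2: Gaussian overlap

**Proof of Lemma 2.** Put $\gamma=\zeta/(1+\zeta)$, so that $\alpha=1-2\gamma$. The scores $X=\theta\cdot x$ and $Y=\theta\cdot y$ are standard normals with correlation $\rho\le\zeta$. We claim that if $A=\Pr(X>s)$ and $A'=\Pr(Y>t)$, then

$$
\Pr(X>s,\ Y>t)\le\kappa\,(AA')^{1-\gamma}.
\tag{6}
$$

If $\rho\le0$, then $\Pr(Y>t\mid X)$ is nonincreasing in $X$, so the left side is at most $AA'$.

If $\rho>0$, let $\phi$ be the standard normal density. Since $2uv\le u^2+v^2$, the joint density at $(u,v)$ is at most

$$
(1-\zeta^2)^{-1/2}\,\phi(u)e^{\gamma u^2/2}\,\phi(v)e^{\gamma v^2/2}.
$$

The bound $\Pr(|X|>u)\le e^{-u^2/2}$ for $u\ge0$ gives

$$
\mathbb E\big[e^{\gamma X^2/2}\mathbf 1_{X>s}\big]\le\int_0^\infty\min(A,w^{-1/\gamma})\,dw=(1+\zeta)A^{1-\gamma}.
$$

Multiplying this by the same bound for $Y$ proves (6).

Now let $A=\nu(H)$ and $A'=\nu(H_y)$. By (6),

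$$
\nu(H_y\mid H)\le\kappa\,(A')^{1-\gamma}A^{-\gamma}.
$$

Under thresholding, $A=A'=p$ and we are done.

Under winner-take-all, $A$ is the $(k+1)$-th smallest of $m$ independent uniform variables, namely the tail probabilities of the scores for $x$. Only $k$ neurons are excluded in defining $H_y$, so $A'$ is at most the $2k$-th smallest of the corresponding variables for $y$. The $i$-th smallest of $m$ uniforms has law $\mathrm{Beta}(i,m+1-i)$. Therefore

$$
\mathbb E A^{-k}=\binom mk\le(e/p)^k,\qquad
\mathbb E(A')^k\le\prod_{i=0}^{k-1}\frac{2k+i}{m+1+i}\le(3p)^k.
$$

Hölder's inequality gives $\|\nu(H_y\mid H)\|_k\le\kappa(3p)^{1-\gamma}(e/p)^\gamma\le3\kappa p^\alpha$. ∎

**Proof of Corollary C.** By Lemma 2, we have $\xi\le1/(2L)$ whenever

$$
m/k\ge(6\kappa L)^{1/\alpha}=(6\kappa L^{1-\alpha})^{1/\alpha}L.
\tag{7}
$$

Under (4), $\zeta<0.911$, so $\kappa<9$ and $\alpha>1/22$. Also $L^{1-\alpha}\le L^{2\zeta}\le e^2$. Hence (7) holds with $C=(54e^2)^{22}$.

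Under the alternative hypothesis for thresholding, $\kappa<1.01$ and $(2L)^{2\zeta}<1.007$. Thus $\xi\le\kappa(2L)^{2\zeta}/(2L)\le0.51/L$.

For part 1, apply Theorem A with $\Delta=1$, where $B\le4\max(n,F^2)$. For part 2, take $\Delta=\epsilon n$, where $B\le4/\epsilon^2$. In both cases $c=3600$ suffices. Part 3 is Theorem B. ∎

The large value of $C$ comes from allowing $\zeta$ near 1 when $L$ is small. Condition (7) is sufficient for every $\zeta<1$. At $\zeta=1/\ln L$, its right side is $(6e^2+o(1))L$ as $L\to\infty$.

## Supplementary Note 3: An edge case and the counterexamples

**Theorem A under thresholding, for $\delta>0.9$.** A binomial variable with integer mean has that mean as a median [14], so $\Pr(K\le k)\ge\frac12$. Chebyshev's inequality then gives $\Pr(k-2\sqrt k\le K\le k)\ge\frac14$. The probabilities $\Pr(K=i)$ are nondecreasing for $i\le k$, so

$$
\Pr\big(k-k/\sqrt B\le K\le k\big)\ge\tfrac14\min\big\{1,\tfrac13\sqrt{k/B}\big\}.
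$$

For any such $K$, we have $f-\Delta\le fK/k\le f$. Facts (i) and (ii) give $\mathbb E[nU\mid K]\le0.51k\Delta$, so $nU\le k\Delta$ with conditional probability at least $0.49$. When both events occur, $|\hat f-f|\le\Delta$.

Since $k\ge900B\ln(1/\delta)\ge900B(1-\delta)^2$, the success probability is at least $0.1\min\{1,10(1-\delta)\}=1-\delta$. ∎

**Proof of Proposition D.** We fix the items, their counts and the ratio $p$, and let $k\to\infty$. This eventually meets every lower bound on $k$ for a fixed $\delta$.

Under thresholding, the law of large numbers shows that the response converges in probability to the expected output weight of a neuron that fires for $x$. Winner-take-all has the same limit. Indeed, for each item the two active sets are nested, their sizes differ by $o(k)$ in probability, and the output weights are bounded.

Take orthonormal vectors $e_0,e_1,\dots$. Let the unseen query be $x=e_0$, and put $y_l=\rho e_0+\sqrt{1-\rho^2}\,e_l$ with $0<\rho<1$. Distinct items have inner product $\rho$ or $\rho^2$.

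Let $Q$ be the standard normal tail function, and define $t$ by $Q(t)=p$. Given any value of $\theta\cdot x$ above $t$, the neuron fires for the $y_l$ independently, each with probability at least

$$
\pi=Q\Big(t\sqrt{\tfrac{1-\rho}{1+\rho}}\Big).
$$

Since $Q(t)\sim\phi(t)/t$, as $p\to0$ with $\rho$ bounded away from 1 we have

$$
\frac\pi p\sim\sqrt{\frac{1+\rho}{1-\rho}}\,\exp\Big(\frac{\rho t^2}{1+\rho}\Big).
\tag{8}
$$

For the first claim, use $y_1,\dots,y_{L-1}$, with $p=1/(2L)$ and $\rho=2/(3\ln L)<1/\log_2L$. Since $t^2\sim2\ln L$, equation (8) gives $(L-1)\pi\to e^{4/3}/2>1.8$. Fix an integer $L$ for which $(L-1)\pi>1.8$.

- Show each $y_l$ once, so that $n=L-1$, and take $\epsilon=1/L$. The printed hypotheses of both parts of Theorem 2′ hold. However, the limit of $\hat f$ exceeds $1.8$, while $f=0$ and $\epsilon n<1$.
- Show each $y_l$ three times, and take $N=L$. The printed hypotheses of Theorem 5′ hold. However, the limit of $\hat g$ is at most $(1-\pi)^{L-1}+e^{-3}\le e^{-1.8}+e^{-3}<e^{-3/2}$. Thus $r$ rounds to at least 2, while $f=0$.

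For the second claim, fix $C$, $n\ge3$ and $0<\rho<1/\log n$. Show $y_1$ alone, $n$ times, and take $\epsilon=Cp$, so that $m=Ck/\epsilon$. By (8), $\pi/p\to\infty$ as $p\to0$. For small enough $p$, the limit of $\hat f$ is therefore at least $n\pi>\epsilon n$, while $f=0$. ∎
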